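\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}
\allowdisplaybreaks

\begin{document}

\title{Sharp Lower Bounds for Anchored Sums of Strongly Mixing Time Series and a Quantized Strong Law for their Means}
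\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Krebs proved an exponential inequality for the sums $\sum_{k\le n}f(X_k,X_t)$ of a geometrically $\beta$-mixing process. We show that no rates of strong mixing and of decoupling of the finite-dimensional distributions can replace this assumption, and we determine what they give instead. Let $X$ be stationary with $\sum_n\alpha(n)/n<\infty$, and let any three observations at mutual distance at least $n$ be within $O(b(n))$ of independence in total variation, where $b$ is non-increasing. If $0\le f\le1$ has mean $\theta$ under the product law, then almost surely all limit points of $n^{-2}\sum_{k,t\le n}f(X_k,X_t)$ lie in $[\theta/(R+1),(\theta+R)/(R+1)]$, where $R$ is the supremum of the integers $r$ with $\sum_n b(n)^r/n=\infty$. Whenever $R\ge1$, we construct a pairwise independent process, $\rho$-mixing at any prescribed rate, for which this interval is filled and every average $n^{-1}\sum_{k\le n}f(X_k,X_t)$ oscillates between $0$ and $1$. In functional kernel regression the construction yields dynamic forecasts which are weakly but not strongly consistent.
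\end{abstract}

\section{Introduction}\label{SecIntro}

We are concerned with the averages
\begin{align}\label{EqAverages}
A_n(t)=n^{-1}\sum_{k=1}^n f(X_k,X_t)\qquad\text{and}\qquad V_n=n^{-1}\sum_{t=1}^n A_n(t),
\end{align}
where $\{X_k:k\in\Z\}$ is a stationary process with marginal law $\mu$ and $f$ is a bounded measurable kernel. We call $X_t$ the anchor. The natural limits are $\bar f(X_t)$ and $\theta$, where $\bar f(y)=\int f(x,y)\,\mu(dx)$ and $\theta=\int\bar f\,d\mu$. For a geometrically $\beta$-mixing process and a fixed $\epsilon>0$, \cite{krebs} bounds $\p(|A_n(t)-\bar f(X_t)|\ge\epsilon)$ by a quantity of order $\exp(-cn/(\log n\log\log n))$. He treats unbounded kernels under the further assumption of bounded bivariate densities, and he deduces the strong consistency of a functional kernel regression estimator at an observed curve $X_t$.

He also notes that strong mixing is enough for product kernels. We ask how much of the $\beta$-mixing assumption is needed for a general kernel. The assumption has two familiar consequences. One is strong mixing. The other is that any fixed number of well separated observations are nearly independent in total variation, and this is all that a moment calculation uses. We determine what these two properties together imply for \eqref{EqAverages}.

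For the strong law the answer is a staircase. Let $0\le f\le 1$ and $\sum_n\alpha(n)/n<\infty$, and suppose that triples of observations at mutual distance at least $n$ are within $O((\log n)^{-\gamma})$ of independence. In the worst case, the almost sure sets of limit points are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|c|c}
exponent & limit points of $A_n(t)$ & limit points of $V_n$\\\hline
$\gamma>1$ & $\{\bar f(X_t)\}$ & $\{\theta\}$\\
$\frac12<\gamma\le1$ & $[0,1]$ & $[\frac\theta2,\frac{\theta+1}2]$\\
$\frac1{R+1}<\gamma\le\frac1R$, $R\in\N$ & $[0,1]$ & $[\frac\theta{R+1},\frac{\theta+R}{R+1}]$
\end{tabular}
\end{center}
Theorems~\ref{ThmUpper} and~\ref{ThmMain} give the result for every monotone rate. So the worst oscillation of $V_n$ takes only the values $0,\frac12,\frac23,\frac34,\ldots$ and $1$, and below $1$ these are the Tur\'an densities. The reason is that the extremal samples split into $R+1$ blocks of equal length. Pairs within a block behave typically, whereas $f$ is essentially constant on the pairs from different blocks. The extremal processes are pairwise independent, so they satisfy the density assumption of \cite{krebs} with constant one. They are $\rho$-mixing at any prescribed positive rate, and their densities of each fixed order approach the product density uniformly at the given rate.

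For large deviations the answer is that strong mixing adds nothing to the moment bound. If $X$ is $m$-wise independent, then the worst probability of a fixed deviation of $A_n(0)$ has order $n^{-\lfloor (m-1)/2\rfloor}$, whichever positive rate of $\rho$-mixing is imposed (Theorem~\ref{ThmTail}). Even if, for every $m$, any $m$ sufficiently separated observations are exactly independent, no given superpolynomial bound need hold (Corollary~\ref{CorTail}).

The decoupling of kernels under $\beta$-mixing goes back to \cite{yoshihara}. Under strong mixing, \cite{dehlingwendler} and \cite{shen} obtain limit theorems and exponential inequalities for kernels with continuity properties. The work closest to ours concerns the ergodic theorem for $U$-statistics. \cite{aaronson} prove the strong law for bounded kernels if the process is $\beta$-mixing, or if it is ergodic and the kernel is almost everywhere continuous. They also give an ergodic example with a wrong limit. \cite{dgv} give a bounded kernel for which there is no limit. In these two examples the law of a pair of observations is singular with respect to $\mu^2$, and the weak law fails too. With bounded bivariate densities, \citet[Theorem 3.1]{dgv} prove convergence in $L^1$; see \cite{giraudo} for higher orders. Theorem~\ref{ThmMain} shows that this cannot be strengthened to almost sure convergence, even under arbitrarily fast strong mixing. We know of no earlier result which gives the exact size of the failure of the strong law.

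The summability condition $\sum_n b(n)/n<\infty$ in the first row of the table is familiar from ordinary sums, see \cite{lyons}, and the proof of that row is classical. Stationary pairwise independent counterexamples to the central limit theorem are due to \cite{janson} and \cite{bradley89}. From the literature on mixing counterexamples, surveyed in \cite{bradley05}, we borrow the device of taking independent products of finitely dependent processes. Our building blocks use the pseudorandomness of inner products over finite fields (Lindsey's lemma, see \citealp{chor}) and the small sample spaces of \cite{abi}.

Section~\ref{SecDef} fixes the notation. Section~\ref{SecMain} contains the strong laws, the constructions and the bounds for deviation probabilities. Section~\ref{SecReg} treats dynamic forecasts in functional regression. Two published results which we use are stated in the Appendix.

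\section{Definitions and Notation}\label{SecDef}

Throughout, $\N=\{1,2,\ldots\}$, intervals of time are intervals of integers, and $X_I=(X_k)_{k\in I}$. The total variation distance is the largest difference between the probabilities of an event. We use the convention $0^0=1$.

\begin{definition}[Mixing coefficients]
For $\sigma$-algebras $\mathcal F$ and $\mathcal G$, let $\alpha(\mathcal F,\mathcal G)$ be the supremum of $|\p(A\cap B)-\p(A)\p(B)|$ over $A\in\mathcal F$ and $B\in\mathcal G$. Let $\rho(\mathcal F,\mathcal G)$ be the supremum of the correlations between elements of $L^2(\mathcal F)$ and $L^2(\mathcal G)$. For a stationary process $X$ we write $\alpha(n)$ and $\rho(n)$ for these coefficients of $\sigma(X_k:k\le0)$ and $\sigma(X_k:k\ge n)$. The coefficient $\beta(n)$ is the total variation distance between the joint law of $(X_k)_{k\le0}$ and $(X_k)_{k\ge n}$ and the product of their laws. For $m\ge2$ we put
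\[
\beta_m(n)=\sup_I\norm{\p_{X_I}-\mu^I}_{TV},\qquad
\psi_m(n)=\sup_I\norm{\frac{d\p_{X_I}}{d\mu^I}-1}_\infty,
\]
where $I$ runs over the sets of $m$ integers with mutual distances at least $n$. If one of the densities does not exist, then $\psi_m(n)=\infty$.
\end{definition}

We have $\alpha(n)\le\rho(n)$, $\beta_m(n)\le\psi_m(n)$ and $\beta_m(n)\le(m-1)\beta(n)$. The density assumption in \citet[Theorem 3.4]{krebs} is $\psi_2(1)<\infty$, and $m$-wise independence is $\psi_m(1)=0$. The process is $N$-dependent if $\rho(N+1)=0$; in that case $\psi_m(N+1)=0$ for all $m$. None of the coefficients increases if a fixed measurable map is applied to each $X_k$.

If $X^{(0)},X^{(1)},\ldots$ are independent stationary processes, then their product $X_k=(X_k^{(j)})_j$ satisfies
\begin{align}\label{EqProduct}
\rho(n)=\sup_j\rho^{(j)}(n)\qquad\text{and}\qquad\psi_m(n)\le\exp\Big(\sum_j\psi_m^{(j)}(n)\Big)-1 .
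\end{align}
The equality is Proposition~\ref{PropCF}. For the inequality, note that if the sum is finite, then the product of the densities converges uniformly and is the density of the product.

\begin{definition}[Divergence index]
For a non-increasing function $b\colon\N\to[0,1]$ let
\[
R(b)=\sup\Big\{r\in\{0,1,2,\ldots\}:\ \sum_{n=1}^\infty \frac{b(n)^r}{n}=\infty\Big\}.
\]
For $\theta\in[0,1]$ let $J(\theta,R)=\big[\frac{\theta}{R+1},\frac{\theta+R}{R+1}\big]$ if $R<\infty$, and let $J(\theta,\infty)=[0,1]$.
\end{definition}

The intervals $J(\theta,R)$ increase with $R$. For $b(n)=(\log(n+2))^{-\gamma}$ we have $R(b)=\lfloor1/\gamma\rfloor$. By Cauchy condensation, $\sum_n b(n)^r/n$ and $\sum_i b(L^i)^r$ converge or diverge together for every integer $L\ge2$.

\section{Strong laws and lower bounds for strongly mixing processes}\label{SecMain}

We begin with the positive results. They rest on an elementary bound for second moments.

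\begin{proposition}[Second moments]\label{PropMoment}
Let $X$ be stationary and let $f$ be a measurable kernel with values in $[0,1]$. Let $n,g\in\N$ and $e=2\beta_3(g)+6g/n$. For a set $I$ of at most $n$ integers put $T(I)=\sum_{k,t\in I}(f(X_k,X_t)-\theta)$. Then, for every $t\in\Z$,
\[
\E\Big(\sum_{k\in I}\big(f(X_k,X_t)-\bar f(X_t)\big)\Big)^2\le n^2e\qquad\text{and}\qquad \E\, T(I)^2\le4n^4e .
\]
\end{proposition}
\begin{proof}[Proof of Proposition~\ref{PropMoment}]
The function $(f(x,y)-\bar f(y))(f(x',y)-\bar f(y))$ is bounded by one and has $\mu^3$-integral zero. So its expectation at $(X_k,X_l,X_t)$ is at most $2\beta_3(g)$ if $k,l,t$ have mutual distances at least $g$. At most $6gn$ pairs $(k,l)\in I^2$ violate this condition, which gives the first bound. Next,
\[
T(I)=\sum_{t\in I}\sum_{k\in I}\big(f(X_k,X_t)-\bar f(X_t)\big)+|I|\sum_{k\in I}\big(\bar f(X_k)-\theta\big).
\]
The first bound also applies to the last sum, with the kernel $(x,y)\mapsto\bar f(x)$. Minkowski's inequality gives $\norm{T(I)}_2\le2n^2\sqrt e$.
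\end{proof}

In particular, both averages in \eqref{EqAverages} converge in $L^2$ as soon as $\beta_3(n)\to0$. The next theorem describes their almost sure behavior. In part (b), strong mixing limits the number of separated intervals on which $T$ can be large simultaneously.

\begin{theorem}\label{ThmUpper}
Let $X$ be stationary, let $f$ be a measurable kernel with values in $[0,1]$, and let $R=R(\beta_3)$.
\begin{itemize}
\item[(a)] If $R=0$, then almost surely $A_n(t)\to\bar f(X_t)$ for all $t\in\Z$ and $V_n\to\theta$.
\item[(b)] If $\sum_n\alpha(n)/n<\infty$, then almost surely all limit points of $V_n$ lie in $J(\theta,R)$.
\end{itemize}
\end{theorem}
\begin{proof}[Proof of Theorem~\ref{ThmUpper}]
We may assume that $R<\infty$. We use Proposition~\ref{PropMoment} with $n=4^i$ and $g=2^i$. The numbers $e_i=2\beta_3(2^i)+6\cdot2^{-i}$ satisfy $\sum_ie_i^{R+1}<\infty$. Fix $\delta>0$ and a power of two $L\ge4(2R+1)$. For large $i$ put $w=w_i=4^i/L$.

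Suppose first that $R=0$, and fix $t$. By Chebyshev's inequality and the Borel--Cantelli lemma, almost surely for all large $i$ and all $1\le v\le L$,
\[
\Big|\sum_{k=1}^{vw}\big(f(X_k,X_t)-\bar f(X_t)\big)\Big|\le\delta4^i .
\]
Hence $|A_n(t)-\bar f(X_t)|\le4\delta+4/L$ for $4^{i-1}<n\le4^i$. This proves the first claim in (a).

We turn to $V_n$, for any finite $R$. Call an interval $I=(uw,vw]$ with integers $0\le u<v\le L$ \emph{bad} if $|T(I)|>\delta16^i$. This has probability at most $4e_i/\delta^2$. Consider $R+1$ such intervals with at least $w$ integers between any two of them. Applying the definition of $\alpha$ to one interval at a time, we see that all of them are bad with probability at most
\[
(4e_i/\delta^2)^{R+1}+R\,\alpha(w_i).
\]
This is summable in $i$ under the assumption of (b), and without any assumption on $\alpha$ if $R=0$. There are at most $L^{2R+2}$ such families. So almost surely, for all large $i$, none of them consists of bad intervals only.

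Fix such an $i$ and let $4^{i-1}<n\le4^i$. Let $n'$ be the largest multiple of $w$ not exceeding $n$. Starting with $s=0$, repeat the following step as long as $s<n'$. If $(s,n']$ is not bad, keep it and stop. Otherwise let $s'$ be the smallest multiple of $w$ for which $(s,s']$ is bad, keep the possibly empty interval $(s,s'-w]$, and replace $s$ by $s'+w$.

The bad intervals met in this way are separated by at least $w$ integers, so there are at most $R$ of them. After adding empty intervals, we have therefore kept disjoint intervals $I_0,\ldots,I_R$ with $|T(I_v)|\le\delta16^i$ which cover all but at most $(2R+1)w$ points of $(0,n]$. Since $f\ge0$, the Cauchy--Schwarz inequality gives
\[
V_n\ge n^{-2}\sum_{v=0}^R\big(\theta|I_v|^2-\delta16^i\big)\ge\frac{\theta}{R+1}\Big(1-\frac{4(2R+1)}{L}\Big)^2-16(R+1)\delta .
\]
Letting $\delta\to0$ and $L\to\infty$ along sequences, we obtain $\liminf V_n\ge\theta/(R+1)$ almost surely. The same bound for $1-f$ gives $\limsup V_n\le(\theta+R)/(R+1)$.
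\end{proof}

For comparison, a $\beta$-mixing process needs no rate at all. By the ergodic theorem and Fubini's theorem, $A_n(t)\to\bar f(X_t)$ would hold with probability one if $X_t$ were independent of $(X_k)_{k\ge t+g}$. It therefore holds with probability at least $1-\beta(g)$ for every $g$. We shall see that the rates in Theorem~\ref{ThmUpper} are nevertheless exact.

Our main tool stores a prescribed array in the pairs of a process whose past and future are almost uncorrelated. Let $q$ be a prime, let $\F_q$ be the field with $q$ elements, and let $\{W_k:k\in\Z\}$ be i.i.d.\ with finitely many values. A \emph{pattern of range $N$} is an array
\[
G_{kl}=\gamma_{l-k}(W_k,\ldots,W_{l-1})\in\F_q\cup\{*\},\qquad k<l,
\]
with deterministic maps $\gamma_1,\gamma_2,\ldots$, such that $G_{kl}=*$ for $l-k>N$. The symbol $*$ means that nothing is prescribed. For $z,g\in\F_q$ put $\lambda(z,g)=q\ind{z=g}$ and $\lambda(z,*)=1$.

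\begin{proposition}[Realization of a pattern]\label{PropRealize}
Let $G$ be a pattern of range $N$ and let $\eta>0$. There are a finite set $S$ with $|S|\ge N/\eta$, a map $H\colon S^2\to\F_q$, and a stationary process $X$, defined jointly with $W$, whose marginal $\mu$ is uniform on $S$ and which have the following properties.
\begin{itemize}
\item[(i)] For each $x\in S$, both $H(x,\cdot)$ and $H(\cdot,x)$ are uniformly distributed under $\mu$. There is a permutation $\pi$ of $S$ with $H(\pi x,y)=H(x,y)$ and $H(x,\pi y)=H(x,y)+1$ for all $x,y$.
\item[(ii)] $X$ is $N$-dependent and $\rho(1)\le\eta$.
\item[(iii)] With probability at least $1-\eta$, we have $H(X_k,X_l)=G_{kl}$ for all $-N\le k<l\le N$ with $G_{kl}\ne*$.
\item[(iv)] For finite $I\subseteq\Z$ and $x\in S^I$, the density $d\p_{X_I}/d\mu^I$ at $x$ is a convex combination of the numbers
\begin{align}\label{EqDensity}
\E\prod_{(k,l)\in P}\lambda\big(H(x_k,x_l),G_{kl}\big),\qquad P\subseteq\{(k,l)\in I^2:k<l\}.
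\end{align}
\end{itemize}
\end{proposition}
\begin{proof}[Proof of Proposition~\ref{PropRealize}]
Choose integers $M\ge(2N+1)^2/\eta$ and $d\ge1$ with $q^{1-d/2}\le\eta$. On $\Gamma=\F_q\times\F_q^d$ define
\[
\chi\big((z,u),(z',u')\big)=z+z'+u\cdot u' .
\]
For $g\in\F_q$ let $\nu_g$ be the uniform law on $\{\chi=g\}\subseteq\Gamma^2$. Its marginals are uniform. With $\omega$ a primitive $q$-th root of unity, its density with respect to the uniform law on $\Gamma^2$ is
\[
\lambda(\chi,g)=1+\sum_{s=1}^{q-1}\omega^{s(\chi-g)} .
\]
For $s\ne0$ the matrix $(q^{-d/2}\omega^{s\,u\cdot u'})_{u,u'}$ is unitary. Hence, for independent uniform $v,v'\in\Gamma$ and any functions $\phi,\phi'$, averaging first over $z$ and $z'$ gives
\[
\big|\E\,\phi(v)\phi'(v')\,\omega^{s\chi(v,v')}\big|\le q^{-d/2}\norm{\phi}_2\norm{\phi'}_2 .
\]
So the maximal correlation of the two coordinates under $\nu_g$ is at most $(q-1)q^{-d/2}\le\eta$.

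Let $S=\{1,\ldots,M\}\times\Gamma^M\times\Gamma^M$. Thus a state $x$ has a color $c_x$ and, for each color $c$, a forward slot $v_x^+(c)\in\Gamma$ and a backward slot $v_x^-(c)\in\Gamma$. Put
\[
H(x,y)=\chi\big(v_x^+(c_y),v_y^-(c_x)\big).
\]
Let $\pi$ add one to the first coordinate of every backward slot. Then (i) holds, because the first coordinates enter $\chi$ additively.

Let the colors $C_k$ of the $X_k$ be i.i.d.\ uniform and independent of $W$. Call a pair $k<l$ \emph{admissible} if $C_i\notin\{C_k,C_l\}$ for all $k<i<l$, and \emph{linked} if in addition $G_{kl}\ne*$. Assign to a linked pair the forward slot $C_l$ at time $k$ and the backward slot $C_k$ at time $l$. No slot is assigned twice, since $l$ is the first time after $k$ with color $C_l$ and $k$ is the last time before $l$ with color $C_k$. Conditionally on $\cE=\sigma(C,W)$, fill the two slots of each linked pair according to $\nu_{G_{kl}}$, and fill all other slots uniformly, making all these choices independently. This rule commutes with the shift, so $X$ is stationary.

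Let $I\subseteq\Z$. A slot whose partner belongs to a time outside $I$ is, given $\cE$, uniform and independent of the other slots at the times in $I$. So for finite $I$ the slots of $X_I$ have the conditional density $\prod_P\lambda(H(x_k,x_l),G_{kl})$, where $P$ is the set of admissible pairs in $I$. Since $P$ depends only on $C$, averaging over $W$ and over the colors outside $I$ proves (iv). In particular, $X_k$ is uniform. With probability at least $1-\eta$ the colors $C_{-N},\ldots,C_N$ are distinct. Then all pairs in $[-N,N]$ are admissible, which proves (iii).

For (ii), let $U$ and $U'$ be centered square integrable functions of $(X_k)_{k\le0}$ and $(X_k)_{k\ge1}$. The value $G_{kl}$ and the admissibility of $(k,l)$ depend only on $(C_i,W_i)_{k\le i\le l}$. By the preceding paragraph, $\E[U|\cE]$ is therefore a function of $(C_i,W_i)_{i\le0}$, and $\E[U'|\cE]$ is a function of $(C_i,W_i)_{i\ge1}$. These two variables are independent, so $\E\,UU'=\E\operatorname{Cov}(U,U'|\cE)$. Proposition~\ref{PropCF}, applied to the conditional law, now gives
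\[
|\E\,UU'|\le\eta\,\E\sqrt{\operatorname{Var}(U|\cE)\operatorname{Var}(U'|\cE)}\le\eta\norm{U}_2\norm{U'}_2 .
\]
If $U'$ depends only on $(X_k)_{k>N}$, then no linked pair joins the two sets of times, and the conditional covariance is zero.
\end{proof}

We apply this to a pattern with rare marks at many scales. A mark prescribes one common value for all pairs of its scale which straddle it. A given finite set of times is unlikely to be affected. But if $r\le R(b)$, then at some scale there are $r$ marks in positions of our choice.

\begin{proposition}[Building block]\label{PropBlock}
Let $a\colon\N\to(0,1]$ be arbitrary and let $b\colon\N\to(0,1]$ be non-increasing. Let $r\in\N$ with $r\le R(b)$, let $L\ge4$ be a multiple of $r+1$, and let $q$ be a prime, $\kappa\ge4$ and $\eta>0$. There are $N\ge L^2$, a finite set $S$ with $|S|\ge N/\eta$, a map $H$ as in Proposition~\ref{PropRealize}(i), and a stationary, $N$-dependent, pairwise independent process $X$ with uniform marginal on $S$ such that
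\begin{align}\label{EqBlock}
\rho(n)\le a(n),\qquad\psi_m(n)\le m^2q^{m^2}b(n)/\kappa\qquad(n\ge1,\ m\ge2).
\end{align}
Moreover, with probability at least $1-\eta$ there are integers $w,w'\in[L,N/L]$ with the following properties.
\begin{itemize}
\item[(A)] $H(X_t,X_k)=0$ whenever $|t|\le w$ and $2w<k\le(L-1)w$.
\item[(B)] Put $n'=Lw'$ and split $(0,n']$ into $r+1$ consecutive blocks of equal length. Then $H(X_k,X_l)=0$ for all but at most $r(n')^2/L$ of the pairs $k<l$ from different blocks.
\end{itemize}
\end{proposition}
\begin{proof}[Proof of Proposition~\ref{PropBlock}]
Let $W_{k,i}$, for $k\in\Z$ and $i\ge2$, be independent. With probability $p_i=b(L^i)/(\kappa L^i)$ the variable $W_{k,i}$ is drawn uniformly from $\F_q$, and otherwise it equals $*$. The cells of scale $i$ are the intervals $((s-1)L^{i-1},sL^{i-1}]$, $1\le s\le L$. For $\Lambda\subseteq\{1,\ldots,L\}$ let $E_i(\Lambda)$ be the following event: among the $W_{k,i}$ with $|k|\le L^i$, exactly one in each cell $s\in\Lambda$ equals $0$, and all others equal $*$. Then
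\[
\p(E_i(\Lambda))\ge\big(L^{i-1}p_i/q\big)^{|\Lambda|}(1-p_i)^{3L^i}\ge\frac14\Big(\frac{b(L^i)}{q\kappa L}\Big)^{|\Lambda|}.
\]
For $|\Lambda|\le r$ these probabilities have an infinite sum, and the events are independent in $i$. Put $\Lambda_1=\{2\}$ and $\Lambda_2=\{sL/(r+1):1\le s\le r\}$. Choose $i_1\ge2$ so large that, with probability at least $1-\eta/2$, both $\bigcup_{i\le i_1}E_i(\Lambda_1)$ and $\bigcup_{i\le i_1}E_i(\Lambda_2)$ occur.

Let $N=L^{i_1}$ and $W_k=(W_{k,i})_{2\le i\le i_1}$. If $L^{i-1}<l-k\le L^i$ with $2\le i\le i_1$, let $G_{kl}$ be the first of $W_{k,i},\ldots,W_{l-1,i}$ which differs from $*$. If there is none, and for all other pairs, let $G_{kl}=*$. Apply Proposition~\ref{PropRealize} with $\min\{\eta/2,a(1),\ldots,a(N)\}$ in place of $\eta$. Then $\rho(n)\le a(n)$ for all $n$.

Given $G_{kl}\ne*$, the variable $G_{kl}$ is uniform on $\F_q$. So $\E\,\lambda(z,G_{kl})=1$ for all $z$, and $X$ is pairwise independent by \eqref{EqDensity}. Also $\p(G_{kl}\ne*)\le b(l-k)/\kappa$. If $I$ consists of $m$ times at mutual distance at least $n$, then the product in \eqref{EqDensity} lies in $[0,q^{m^2}]$ and equals one outside an event of probability at most $m^2b(n)/\kappa$. This proves \eqref{EqBlock}.

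By Proposition~\ref{PropRealize}(iii), it remains to verify (A) and (B) for the array $G$. Suppose that $E_i(\Lambda_1)$ occurs and put $w=L^{i-1}$. For $t$ and $k$ as in (A) we have $w<k-t\le Lw$, and $[t,k-1]$ contains the second cell. Hence $G_{tk}=0$. Suppose that $E_i(\Lambda_2)$ occurs and put $w'=L^{i-1}$. Let $k<l$ lie in different blocks, with $k$ not in the last cell of its block. Then $w'<l-k\le Lw'$, and $[k,l-1]$ contains that cell. Hence $G_{kl}=0$. We have excluded at most $rw'n'=r(n')^2/L$ pairs.
\end{proof}

We can now prove our main result. It shows that both parts of Theorem~\ref{ThmUpper} are exact for every rate, even within a much smaller class of processes.

\begin{theorem}\label{ThmMain}
Let $a\colon\N\to(0,1]$ be arbitrary, let $b\colon\N\to(0,1]$ be non-increasing with $R=R(b)\in\N\cup\{\infty\}$, and let $0<\theta<1$. There are a stationary process $X$ with uniform marginal on $[0,1]$, finite constants $c_m$, and a symmetric Borel kernel $f\colon[0,1]^2\to\{0,1\}$ with integral $\theta$ such that
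\begin{align}\label{EqClass}
X\text{ is pairwise independent},\qquad\rho(n)\le a(n),\qquad\psi_m(n)\le c_m\,b(n)\qquad(n\ge1,\ m\ge2),
\end{align}
and such that, almost surely,
\begin{itemize}
\item[(a)] for every $t\in\Z$ the set of limit points of $A_n(t)$ is $[0,1]$;
\item[(b)] the set of limit points of $V_n$ is $J(\theta,R)$.
\end{itemize}
\end{theorem}
\begin{proof}[Proof of Theorem~\ref{ThmMain}]
We may assume that $a(n)\le e^{-n}$. It suffices to work on a compact metric space with an atomless marginal $\mu$, because a Borel isomorphism carries $\mu$ to the uniform law on $[0,1]$.

\emph{The process.} Let $X^{(0)}$ be i.i.d.\ uniform on $[0,1]$ and put $N_0=1$. For $j=1,2,\ldots$ in turn, choose a prime $q_j$ and a multiple $L_j$ of $r_j+1$, where
\[
r_j=\min\{j,R\},\qquad q_j\ge\frac{2^{j+1}N_{j-1}^2}{\min\{\theta,1-\theta\}},\qquad L_j\ge4^jN_{j-1}.
\]
Proposition~\ref{PropBlock} with these parameters, $\kappa=(2q_j)^j$ and $\eta=2^{-j}$ gives $N_j$, $S_j$, $H_j$ and $X^{(j)}$. The $N_j$ are increasing. Let $X$ be the independent product of the $X^{(j)}$, $j\ge0$, with states $x=(x_0,x_1,\ldots)$. For each $m$ the series $\sum_j2^{-j}q_j^{m^2-j}$ converges. Since $b\le1$, \eqref{EqProduct} and \eqref{EqBlock} give \eqref{EqClass}.

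\emph{The kernel.} For $j\ge1$ let
\[
B_j=\{(x,y):H_j(x_j,y_j)=0\text{ or }H_j(y_j,x_j)=0\},\qquad B=\bigcup_{j\ge1}B_j .
\]
Then $\mu^2(B_j)\le2/q_j$ and $\mu^2(B)\le\min\{\theta,1-\theta\}$. For $s\in[0,1]$ put $f_0(x,y)=\ind{x_0\le s,\,y_0\le s}$. Let $f_j$ agree with $f_{j-1}$ outside $B_j$. On $B_j$ let $f_j=1$ if $j$ is even and $f_j=0$ if $j$ is odd. Put $f=\liminf_jf_j$. By the Borel--Cantelli lemma, $f_j\to f$ almost everywhere. We have
\[
\int f\,d\mu^2=s^2\big(1-\mu^2(B)\big)+\int_Bf\,d\mu^2,
\]
and the last term does not depend on $s$. This expression is at most $\theta$ for $s=0$ and at least $\theta$ for $s=1$. Choose $s$ so that it equals $\theta$. Then $\theta_j=\int f_j\,d\mu^2\to\theta$.

By pairwise independence, the probability that $(X_k,X_l)\in\bigcup_{i>j}B_i$ for some distinct $k,l\in[-N_j,N_j]$ is at most $9N_j^2\sum_{i>j}2/q_i\le9\cdot2^{-j}$. So almost surely, for all large $j$,
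\begin{align}\label{EqAgree}
f(X_k,X_l)=f_j(X_k,X_l)\quad\text{for all distinct }k,l\in[-N_j,N_j].
\end{align}
Also, almost surely for all large $j$, the process $X^{(j)}$ satisfies (A) and (B). Let $w_j$ and $w_j'$ be the smallest integers in $[L_j,N_j/L_j]$ for which it does, and let both equal $L_j$ if it does not. They are functions of $X^{(j)}$ alone.

\emph{Proof of (a).} Fix $t$, let $j$ be large, and put $n=(L_j-1)w_j$. By (A), $(X_k,X_t)\in B_j$ for $2w_j<k\le n$. By \eqref{EqAgree}, $A_n(t)\ge1-2/(L_j-1)$ for even $j$ and $A_n(t)\le2/(L_j-1)$ for odd $j$. So $0$ and $1$ are limit points. Since $A_{n+1}(t)-A_n(t)\to0$, so is every point in between.

\emph{Proof of (b).} Put $n'=L_jw_j'$ and let $I$ be one of the $r_j+1$ blocks in (B). The kernel $f_{j-1}$ depends only on the components with index less than $j$. These form an $N_{j-1}$-dependent process which is independent of $w_j'$. Conditioning on $w_j'$ and using Proposition~\ref{PropMoment} with $g=2N_{j-1}$, we obtain
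\[
\E\Big|(n')^{-2}\sum_{k,l\in I}\big(f_{j-1}(X_k,X_l)-\theta_{j-1}\big)\Big|\le2\sqrt{12N_{j-1}/L_j}\le7\cdot2^{-j}.
\]
There are at most $j+1$ blocks, so these bounds are summable over all blocks and all $j$. Hence, almost surely as $j\to\infty$,
\begin{align}\label{EqWithin}
(n')^{-2}\sum_I\sum_{k,l\in I}f_{j-1}(X_k,X_l)=\frac{\theta}{r_j+1}+o(1).
\end{align}
The ordered pairs from different blocks form the fraction $r_j/(r_j+1)$ of $(0,n']^2$. By (B), all but $2r_j(n')^2/L_j=o((n')^2)$ of them satisfy $(X_k,X_l)\in B_j$. For even $j$ we have $f_j=1$ on $B_j$ and $f_j\ge f_{j-1}$ everywhere. For odd $j$ we have $f_j=0$ on $B_j$ and $f_j\le f_{j-1}$ everywhere. The $n'$ diagonal terms are negligible, so \eqref{EqAgree} and \eqref{EqWithin} give
\[
V_{n'}\ge\frac{\theta+r_j}{r_j+1}-o(1)\quad(j\text{ even}),\qquad V_{n'}\le\frac{\theta}{r_j+1}+o(1)\quad(j\text{ odd}).
\]
Since $r_j\to R$ and $V_{n+1}-V_n\to0$, every point of $J(\theta,R)$ is a limit point. There are no others by Theorem~\ref{ThmUpper}(b), because $\alpha(n)\le e^{-n}$ and $R(\beta_3)\le R$.
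\end{proof}

We next consider deviation probabilities. If the anchor is replaced by a fixed point, geometric strong mixing gives an exponential bound (Proposition~\ref{PropMPR}). With the anchor $X_0$, the moment bound has the exact order in $n$.

\begin{theorem}\label{ThmTail}
Let $m\ge2$, $n\in\N$ and $r=\lfloor(m-1)/2\rfloor$.
\begin{itemize}
\item[(a)] If $X$ is stationary and $m$-wise independent, $|f|\le1$ and $\bar f=0$, then for all $\epsilon>0$
\[
\p(|A_n(0)|\ge\epsilon)\le\Big(\frac{2r}{n\epsilon^2}\Big)^r .
\]
\item[(b)] For every $a\colon\N\to(0,1]$ and $\eta\in(0,1)$ there are a stationary, $m$-wise independent, $n$-dependent process with finitely many states and with $\rho\le a$, and a kernel with values $\pm1$ and $\bar f=0$, such that
\[
\p(|A_n(0)|=1)\ge(1-\eta)(2n)^{-r}.
\]
\end{itemize}
\end{theorem}
\begin{proof}[Proof of Theorem~\ref{ThmTail}]
Each term in the expansion of $\E A_n(0)^{2r}$ involves at most $2r+1\le m$ observations, so this moment is the same as for an i.i.d.\ process. In that case the summands are, given $X_0$, independent, centered and bounded by one. By convexity the moment is largest for independent random signs, and Khintchine's inequality bounds it by $(2r/n)^r$. Markov's inequality gives (a).

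For (b) we recall the construction of \cite{abi}. Let $Q$ be the power of two in $(n,2n]$, and let $z_1,\ldots,z_n$ be distinct nonzero elements of the field $\F_Q$. With independent uniform $u_0\in\F_2$ and $u_1,\ldots,u_r\in\F_Q$, and with the trace $\operatorname{Tr}\colon\F_Q\to\F_2$, put
\[
\xi_k=u_0+\operatorname{Tr}\Big(\sum_{i=1}^ru_iz_k^{2i-1}\Big),\qquad1\le k\le n .
\]
We claim that $\sum_{k\in I}\xi_k$ is uniform whenever $1\le|I|\le2r+1$. For odd $|I|$ this is due to $u_0$. For even $|I|$ it could fail only if $\sum_{k\in I}z_k^s=0$ for all odd $s<2r$. By squaring, this would hold for all $1\le s\le2r$, which is impossible because a Vandermonde matrix is invertible. So any $2r+1\ge m-1$ of the bits are independent and uniform. All of them are equal with probability at least $Q^{-r}\ge(2n)^{-r}$.

Let the $W_k$ be independent copies of $(\xi_1,\ldots,\xi_n)$. Define a pattern of range $n$ over $\F_2$ by $G_{kl}=(W_k)_{l-k}$ for $l-k\le n$. Apply Proposition~\ref{PropRealize} with $\min\{\eta(2n)^{-r},a(1),\ldots,a(n)\}$ in place of $\eta$. If $|I|=m$, then the pairs in $I$ use at most $m-1$ coordinates of each $W_k$. So their entries $G_{kl}$ are independent and uniform, and all the numbers \eqref{EqDensity} equal one. Thus $X$ is $m$-wise independent. By parts (i) and (iii) of that proposition, $f(x,y)=(-1)^{H(y,x)}$ has the required properties.
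\end{proof}

For $m=2$, the theorem says that strong mixing and bounded bivariate densities give no decay which is uniform over processes and bounded kernels. The exponential bound also fails for a single process and a single kernel, even if every $\psi_m$ vanishes eventually.

\begin{corollary}\label{CorTail}
Let $a\colon\N\to(0,1]$, and let $p_n>0$ satisfy $n^sp_n\to0$ for every $s>0$. There are a stationary, three-wise independent process with $\rho\le a$ and a kernel with values $\pm1$ and $\bar f=0$ such that, for every $m$, the coefficient $\psi_m(n)$ is finite for all $n$ and zero for all large $n$, while
\[
\limsup_{n\to\infty}\ \p(|A_n(0)|=1)/p_n=\infty .
\]
\end{corollary}
\begin{proof}[Proof of Corollary~\ref{CorTail}]
For $j\ge1$ choose $n_j\ge j$ with $2^{-j-1}(2n_j)^{-j}\ge jp_{n_j}$. Take $X^{(j)}$ and $f_j$ from Theorem~\ref{ThmTail}(b) with $m=2j+1$, $n=n_j$ and $\eta=1/2$. Let $X^{(0)}$ be i.i.d.\ with $\p(X^{(0)}_k=j)=2^{-j}$, $j\ge1$. Let $X$ be the independent product, and put $f(x,y)=f_j(x_j,y_j)$ if $y_0=j$. Then $\bar f=0$ and $\p(|A_{n_j}(0)|=1)\ge jp_{n_j}$. For a given $m$, all but finitely many components are $m$-wise independent. The others have finitely many states and are finitely dependent. The claims about the coefficients follow from \eqref{EqProduct}.
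\end{proof}

\section{An application to dynamic forecasts in functional regression}\label{SecReg}

Let $\cH$ be an infinite-dimensional separable Hilbert space. In the model $Y_k=\Psi(X_k)+\epsilon_k$ of \cite{ferraty}, the regression function $\Psi\colon\cH\to\R$ is estimated by
\[
\hat\Psi_n(x)=\frac{\sum_{k=1}^nY_k\,K(\norm{X_k-x}/h_n)}{\sum_{k=1}^nK(\norm{X_k-x}/h_n)},
\]
with $0/0=0$. Here $K$ is non-increasing on $[0,1]$, vanishes outside $[0,1]$, and satisfies $K(1)>0$. Put $F_x(h)=\p(\norm{X_0-x}\le h)$. \citet[Theorem 4.1]{krebs} states that $\hat\Psi_n(X_t)\to\Psi(X_t)$ almost surely for Lipschitz $\Psi$. His main assumptions are geometric $\beta$-mixing, $\psi_2(1)<\infty$, convergence of $F_x(sh)/F_x(h)$ uniformly in $x$ as $h\to0$, and
\begin{align}\label{EqBandwidth}
\sum_{n\ge3}n^{-2}\,\E\big[F_{X_0}(h_n)^{-2}\big](\log n)^2(\log\log n)^2<\infty .
\end{align}
He formulates the small ball conditions on all of $\cH$ but needs them only at $x=X_t$. Our example satisfies them on the support of $X_0$. It shows that strong consistency at the observed curve can be lost when $\beta$-mixing is replaced by \eqref{EqClass}, although weak consistency there and strong consistency at fixed curves both survive.

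\begin{theorem}\label{ThmReg}
Let $a$ and $b$ be as in Theorem~\ref{ThmMain}, with $b(n)\to0$. There are a stationary process $\{(X_k,\epsilon_k)\}$ in $\cH\times\{-1,1\}$ which satisfies \eqref{EqClass} and non-increasing bandwidths $h_n\to0$ with the following properties.
\begin{itemize}
\item[(i)] The sign $\epsilon_k$ is uniform and independent of $X_k$. The support $\cX$ of $X_0$ is compact, and $F_x=F$ does not depend on $x\in\cX$. Moreover, $F(0)=0$, $F(sh)/F(h)\to0$ as $h\to0$ for each $s\in[0,1)$, and $F(h_n)\ge n^{-1/8}/4$. In particular, \eqref{EqBandwidth} holds.
\item[(ii)] For $\Psi=0$ we have $\hat\Psi_n(x)\to0$ almost surely for each $x\in\cX$, and $\hat\Psi_n(X_t)\to0$ in probability for each $t\in\Z$.
\item[(iii)] For $\Psi=0$ and each $t\in\Z$, almost surely $\liminf_n\hat\Psi_n(X_t)=-1$ and $\limsup_n\hat\Psi_n(X_t)=1$.
\end{itemize}
\end{theorem}
\begin{proof}[Proof of Theorem~\ref{ThmReg}]
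Again assume that $a(n)\le e^{-n}$, and put $N_0=1$. For $j=1,2,\ldots$ apply Proposition~\ref{PropBlock} with $r=1$, $q=2$, $\kappa=4^j$, $\eta=2^{-j}$ and
\[
L_j=8^jQ_j^8N_{j-1},\qquad\text{where }Q_j=\prod_{1\le i<j}|\Sigma_i|\text{ and }\Sigma_i=\{0,1\}\times S_i .
\]
This gives $N_j$, $S_j$, $H_j$, $\pi_j$ and a process which we call $Z^{(j)}$. Let $\zeta_k$ and $\sigma_k^{(j)}$ be uniform bits, and let all these bits and processes be independent. Put
\[
\epsilon_k=(-1)^{\zeta_k},\qquad U_k^{(j)}=\big(\sigma_k^{(j)},\pi_j^{\zeta_k}Z_k^{(j)}\big)\in\Sigma_j,\qquad U_k=(U_k^{(j)})_{j\ge1}.
\]
Then $U_k$ is uniform on $\prod_j\Sigma_j$ and independent of $\epsilon_k$. By \eqref{EqProduct}, the process $\{(U_k,\epsilon_k)\}$ satisfies \eqref{EqClass}.

Make $\Sigma_j$ a bipartite graph by joining $(0,z)$ and $(1,z')$ if $H_j(z,z')\equiv j\pmod 2$. Every vertex has degree $|\Sigma_j|/4$. So the identity matrix plus $|\Sigma_j|^{-1}$ times the adjacency matrix is positive definite, and it is the Gram matrix of unit vectors $\phi_j(v)$, $v\in\Sigma_j$. With orthonormal vectors $e(u_1,\ldots,u_{j-1})$ define
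\[
\Phi(u)=\bigoplus_{j\ge1}\frac{e(u_1,\ldots,u_{j-1})\otimes\phi_j(u_j)}{\sqrt{2j(j+1)}} .
\]
We regard $\Phi(u)$ as an element of $\cH$ and put $X_k=\Phi(U_k)$. If $u$ and $u'$ first differ in coordinate $j$, then
\[
\norm{\Phi(u)-\Phi(u')}^2=\frac1j-\frac{\ind{u_j\text{ and }u_j'\text{ are adjacent}}}{j(j+1)|\Sigma_j|}.
\]
Let $\delta_j\in((j+1)^{-1/2},j^{-1/2})$ be the distance in the adjacent case. Put $h_n=\delta_j$ for $L_j\le n<L_{j+1}$, and $h_n=\delta_1$ for $n<L_1$.

\emph{Proof of (i).} The map $\Phi$ is continuous and injective, so $\cX$ is its compact range and $F_x(0)=0$. Since the graphs are regular, $F_x$ does not depend on $x\in\cX$. We have $F(j^{-1/2})=1/Q_j$ and $F(\delta_j)\ge1/(4Q_j)$, which gives the bound on $F(h_n)$. If $0<s<1$ and $(j+1)^{-1/2}\le h<j^{-1/2}$, then $F(sh)/F(h)\le Q_{j+1}/Q_{\lfloor j/s^2\rfloor}$. This tends to zero as $j\to\infty$.

\emph{Proof of (ii).} For $x\in\cX$ let $g_k(x)$ be either of the variables
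\[
\epsilon_kK(\norm{X_k-x}/h_n)/K(0)\qquad\text{and}\qquad\ind{\norm{X_k-x}\le h_n}-F(h_n).
\]
They are centered and bounded by one, and $\E|g_k(x)|\le2F(h_n)$. Since $K\ge K(1)$ on $[0,1]$, it suffices to show that both sums over $k\le n$ are $o(nF(h_n))$ in the relevant sense. For fixed $x$, Proposition~\ref{PropMPR} and the Borel--Cantelli lemma show that they are almost surely $O(n^{3/4})$, whereas $nF(h_n)\ge n^{7/8}/4$. At $x=X_t$, pairwise independence gives $\E\,g_k(X_t)^2\le2F(h_n)$ for $k\ne t$. If $k,l,t$ have mutual distances at least $d\ge1$, then $|\E\,g_k(X_t)g_l(X_t)|\le4F(h_n)^2\psi_3(d)$. Since $\psi_3$ is bounded and tends to zero, the sum over $k\ne t$ has second moment $o(n^2F(h_n)^2)$. The term $k=t$ is bounded.

\emph{Proof of (iii).} Fix $t$. Define $w_j$ from $Z^{(j)}$ as in the proof of Theorem~\ref{ThmMain}, and put $n_j=(L_j-1)w_j$. Then $L_j\le n_j\le N_j<L_{j+1}$, so $h_{n_j}=\delta_j$. Let $D_j$ be the set of $k\in(2w_j,n_j]$ such that
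\[
U_k^{(i)}=U_t^{(i)}\text{ for all }i<j,\qquad\sigma_k^{(j)}=1,\qquad\zeta_k\equiv j\pmod2 .
\]
The variables in these conditions form an $N_{j-1}$-dependent process which is independent of $w_j$. For this process $|D_j|$ is an anchored sum of an indicator kernel with $\bar f=1/(4Q_j)$, over at least $n_j/2$ times. Conditioning on $w_j$, we obtain from Proposition~\ref{PropMoment} with $g=2N_{j-1}$ and from Chebyshev's inequality that
\[
\p\Big(|D_j|<\frac{n_j}{16Q_j}\Big)\le(16Q_j)^2\,\frac{12N_{j-1}}{L_j}\le3072\cdot8^{-j}.
\]
Furthermore, the probability that $U_k^{(j)}=U_t^{(j)}$ for some $k\in[1,N_j]\setminus\{t\}$ is at most $N_j/|S_j|\le2^{-j}$. So almost surely, for all large $j$, neither of these two events occurs and $Z^{(j)}$ satisfies (A) with $w_j\ge|t|$. Also, almost surely $\sigma_t^{(j)}=0$ for infinitely many $j$ of each parity.

Take such a $j$ and let $2w_j<k\le n_j$. By (A) and the properties of $\pi_j$,
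\[
H_j\big(\pi_j^{\zeta_t}Z_t^{(j)},\pi_j^{\zeta_k}Z_k^{(j)}\big)=\zeta_k .
\]
Hence $\norm{X_k-X_t}\le\delta_j$ if and only if $k\in D_j$, and in that case $Y_k=(-1)^j$. Only the times $k\le2w_j$ can contribute the other sign to the estimator. Therefore
\[
\big|\hat\Psi_{n_j}(X_t)-(-1)^j\big|\le\frac{4w_jK(0)}{K(1)|D_j|}\le\frac{64K(0)Q_j}{K(1)(L_j-1)},
\]
which tends to zero. Since $|\hat\Psi_n|\le1$, this proves (iii).
\end{proof}

\appendix
\section{Appendix}

The first result is due to \cite{csaki}; see also \citet[Section 5]{bradley05}.

\begin{proposition}\label{PropCF}
Let $(\mathcal F_i,\mathcal G_i)$ be countably many pairs of $\sigma$-algebras such that the $\sigma$-algebras $\mathcal F_i\vee\mathcal G_i$ are independent. Then $\rho(\bigvee_i\mathcal F_i,\bigvee_i\mathcal G_i)=\sup_i\rho(\mathcal F_i,\mathcal G_i)$.
\end{proposition}

The second is a special case of \citet[Theorem 1]{mpr}.

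\begin{proposition}\label{PropMPR}
There is a constant $c>0$ with the following property. If $\{\xi_k\}$ is a stationary sequence of centered variables with $|\xi_k|\le1$ and $\alpha(n)\le e^{-n}$ for all $n$, then for $n\ge4$ and $x\ge0$
\[
\p\Big(\Big|\sum_{k=1}^n\xi_k\Big|\ge x\Big)\le2\exp\Big(-\frac{cx^2}{n+x\log n\log\log n}\Big).
\]
\end{proposition}

\end{document}
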